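# A sharp limit on the age of the halfspaces in the SHQP Dykstra's algorithm for polyhedral problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Dykstra's algorithm with the SHQP (supporting halfspace–quadratic programming) step can fail to converge on polyhedra when it reuses halfspaces from earlier cycles. The example has ten cones in $\mathbb R^5$, visited in cyclic order, and uses a suitable choice among the optimal multipliers of the quadratic programs. We also determine how old the halfspaces may be. Suppose that cycle $k$ has at most $w_k$ projections and uses halfspaces from the last $L_k$ cycles, where both sequences are nondecreasing. Then the error after $k$ cycles is $O\big(\exp(-c\sum_{l\le k}1/(w_lL_l^2))\big)$. If $w_1\ge10$, $L_1\ge2$ and $w_1L_1\ge600$, this is sharp up to the value of $c$. If $L_k\equiv1$, the convergence is linear whatever the cycle lengths.

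## 1. Introduction

Let $C_1,\dots,C_m$ be polyhedra in $X=\mathbb R^n$ with nonempty intersection $C$, and let $d\in X$. The best approximation problem is

$$\min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C_1\cap\dots\cap C_m. \tag{BAP}$$

Its solution is the projection $P_C(d)$. We first review what is known about solving it by projections onto the individual sets.

### 1.1. Dykstra's algorithm and its rate on polyhedra

Dykstra's algorithm [Dyk83] converges to $P_C(d)$ for arbitrary closed convex sets [BD86]. It is block coordinate minimization on the dual of the BAP [Han88, GM89]. Noncyclic orders are studied in [HD97].

Asymptotic linear convergence was proved for halfspaces in [IDP90, DH94] and for polyhedra in [LT93]. Nonasymptotic linear rates appear in [WL14]. More recently, Wang and Pong [WP23] obtained rates for classes of nonpolyhedral sets, and Park [Par27] gave a variational formula for the sharp contraction factor of the dual objective.

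### 1.2. The SHQP step

A projection onto $C_i$ from outside produces a halfspace containing $C_i$. The SHQP strategy [Pan13, Pan16] stores these halfspaces and uses them in quadratic programs. Pang [Pan17a] combined it with an almost cyclic Dykstra's algorithm. After each projection, several dual variables may be optimized jointly, with each of their sets $C_i$ replaced by an outer polyhedron $P_i$. This step never increases the dual objective.

That paper has two local linear convergence theorems. In its Theorem 5.6, once $C_i$ has been visited for the last time in a cycle, $P_i$ must be the halfspace from that visit. In its Theorem 6.10, $P_i$ is built from the halfspaces that define $C_i$ and those generated in the current cycle.

Its final result, Proposition 7.4, asserts eventual linear convergence from any starting point. The two hypotheses are that the cycle lengths are bounded and that each $P_i$ is an intersection of halfspaces generated so far. We ask how far these hypotheses can be relaxed.

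### 1.3. Other related results

Powell [Pow73] showed that coordinate descent can cycle on nonconvex functions. On polyhedra, Dykstra's algorithm can stall for an arbitrarily long finite time [BBHK20]. Convergence with joint updates of several dual variables is proved in [Pan17b] under a growth assumption on the dual iterates. We know of no earlier example in which the SHQP step destroys convergence on polyhedra, and of no earlier bound in terms of the age of the halfspaces.

Our example turns a vector through a right angle by many small projections, losing little of its length. This is a familiar device in examples of divergent products of projections; see [KP17]. Our upper bounds follow the error bound approach of [LT93]. The induction in Theorem 4.4 is in the spirit of the boundedness theorems for products of affine projections in [ADW84, Mes96].

### 1.4. Contributions of this paper

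Suppose that cycle $k$ has at most $w_k$ projections, and that its SHQP steps use halfspaces generated in the last $L_k$ cycles, counting the current one. Assume that both sequences are nondecreasing, and put

$$\Sigma_k=\sum_{l=1}^k\frac1{w_lL_l^2}. \tag{1.1}$$

We prove the following.

1. The dual objective is at most its initial value times $e^{-c\Sigma_k}$, where $c>0$ depends only on the problem and the starting point (Theorem 4.3).
2. On one fixed problem with a fixed starting point, this bound is sharp up to constants whenever $w_1\ge10$, $L_1\ge2$ and $w_1L_1\ge600$ (Theorem 6.2). For such sequences, convergence is therefore guaranteed if and only if $\Sigma_k\to\infty$.
3. On the same problem, with the cyclic order and with all generated halfspaces kept, some run has a quarter circle of cluster points, none of which is $P_C(d)$ (Corollary 6.3).
4. If $L_k\equiv1$, the convergence is linear from the first cycle, with no bound on the cycle lengths (Theorem 4.4).

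By item 3, [Pan17a, Proposition 7.4] is false if halfspaces from earlier cycles are admitted and the SHQP step may return any minimizer. The example does not contradict the two local theorems. If only the current cycle is admitted, item 4 shows that the bound on the cycle lengths is unnecessary.

Items 2 and 3 use a particular choice among the minimizers of degenerate quadratic programs, and the dual iterates in these runs are unbounded. Section 7 gives two variants of item 3. One starts from zero dual variables. In the other, every quadratic program has a unique minimizer, but the outer polyhedra of one auxiliary set are not built from generated halfspaces. We leave open whether failure is possible with unique minimizers and generated halfspaces only.

### 1.5. Notation

For a closed convex set $D$, we write $\delta^*(y,D)=\sup_{x\in D}\langle y,x\rangle$ for the support function and $N_D(x)$ for the normal cone. Inequalities between vectors are componentwise.

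## 2. Preliminaries

After a translation, we assume throughout that $P_C(d)=0$. Write

$$C_i=\bigcap_{r\in I_i}\{x:\langle f_r,x\rangle\le c_r\},\qquad H_r=\{x:\langle f_r,x\rangle=c_r\}.$$

Here $\|f_r\|=1$, and the $I_i$ are disjoint finite sets with union $I$. We call these halfspaces the *defining halfspaces* of $C_i$.

The primal point of $y\in X^m$ is $x=d-\sum_iy_i$, and the dual objective is

$$v(y)=\tfrac12\|x\|^2+\sum_{i=1}^m\delta^*(y_i,C_i).$$

Since $0\in C_i$ for all $i$, we have $\frac12\|x-P_C(d)\|^2\le v(y)$.

We use Hoffman's bound [Hof52]: for a fixed consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

**Lemma 2.1.** (Error bounds) *There are $\bar\epsilon,\kappa>0$ with the following properties. Let $S\subset I$ and $0\le\epsilon\le\bar\epsilon$, and suppose that $|\langle f_r,x\rangle-c_r|\le\epsilon$ for all $r\in S$.*

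1. *There is $z\in\bigcap_{r\in S}H_r$ with $\|x-z\|\le\kappa\epsilon$.*
2. *Suppose also that $\langle f_r,x\rangle\le c_r+\epsilon$ for all $r\in I$ and that $d-x\in\operatorname{cone}\{f_r:r\in S\}$. Then $\|x\|\le\kappa\epsilon$, and $c_r=0$ for all $r\in S$.*

*Proof.* For (1), consider the system $z\in H_r$ $(r\in S)$. For (2), add the conditions $z\in C$ and $d-z\in\operatorname{cone}\{f_r:r\in S\}$, writing the last one as a fixed finite system of inequalities. In each case, $x$ violates the system by at most $\epsilon$.

By Farkas' lemma, an inconsistent system stays inconsistent when it is relaxed slightly. Only finitely many systems occur, so for small $\bar\epsilon$ the system at hand is consistent. Hoffman's bound then gives a solution $z$ with $\|x-z\|\le\kappa\epsilon$. In case (2) we have $d-z\in N_C(z)$. Hence $z=P_C(d)=0$, and $c_r=0$ for $r\in S$. ∎

## 3. Algorithm statement

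The following is [Pan17a, Algorithms 4.1 and 4.2] in lighter notation.

**Algorithm 3.1.** (Almost cyclic SHQP Dykstra's algorithm) Start from $y^0\in X^m$ with $v(y^0)<\infty$, and maintain $x=d-\sum_iy_i$. Each cycle is a finite sequence of steps in which every index $s\in\{1,\dots,m\}$ is chosen at least once. A step has two parts.

- **Projection.** Choose $s$, put $z=x+y_s$, and set $x\leftarrow P_{C_s}(z)$ and $y_s\leftarrow z-x$. If now $y_s\ne0$, we say that $C_s$ *generates* the halfspace $\{a:\langle y_s,a-x\rangle\le0\}$.
- **SHQP step.** Choose a possibly empty $Q\subset\{1,\dots,m\}$, and polyhedra $P_i\supset C_i$ for $i\in Q$ such that
$$\delta^*(y_i,P_i)=\delta^*(y_i,C_i). \tag{3.1}$$
Keeping the other variables fixed, replace $(y_i)_{i\in Q}$ by a minimizer of
$$\tfrac12\Big\|d-\sum_{i=1}^my_i\Big\|^2+\sum_{i\in Q}\delta^*(y_i,P_i). \tag{3.2}$$

We write $y^k$ and $x^k$ for the variables after cycle $k$, and put $v_k=v(y^k)$. For $k<0$ we put $v_k=v_0$.

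A projection is the special case $Q=\{s\}$, $P_s=C_s$ of (3.2). We call either part of a step an *update*, and the resulting $x$ an *iterate*. By the subdifferential optimality condition, a candidate $y'$ with primal point $x'$ minimizes (3.2) if and only if

$$x'\in P_i\quad\text{and}\quad y_i'\in N_{P_i}(x')\qquad\text{for all }i\in Q. \tag{3.3}$$

All minimizers have the same primal point, by strict convexity of $\|\cdot\|^2$.

**Definition 3.2.** (Age of halfspaces) Let $(w_k)$ and $(L_k)$ be nondecreasing sequences of positive integers. A run has *type* $(w_k,L_k)$ if, for every $k$:

- cycle $k$ has at most $w_k$ steps;
- each $P_i$ used in cycle $k$ is an intersection of halfspaces, each of which is a defining halfspace of $C_i$ or has already been generated by $C_i$ in a cycle $l>k-L_k$.

The next estimate is [Pan17a, Proposition 5.3]. We include its short proof.

**Lemma 3.3.** (Decrease in one update) *Every update satisfies $v(y)-v(y')\ge\frac12\|x-x'\|^2$.*

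*Proof.* Let $i\in Q$. By (3.1) and (3.3), $\delta^*(y_i,C_i)\ge\langle y_i,x'\rangle$ and $\delta^*(y'_i,C_i)\le\langle y'_i,x'\rangle$. Hence

$$v(y)-v(y')\ge\tfrac12\|x\|^2-\tfrac12\|x'\|^2+\langle x'-x,x'\rangle=\tfrac12\|x-x'\|^2.\qquad∎$$

## 4. Upper bounds

In this section we fix a run of type $(w_k,L_k)$. The results hold for every choice of minimizers. The *window* of cycle $k$ consists of the cycles $l\ge1$ with $k-L_k<l\le k$.

**Lemma 4.1.** (Form of the dual variables) *Suppose that an update in cycle $k$ produces $y'$ and $x'$, and let $i\in Q$. Then there are $\lambda_r\ge0$ such that*

$$y_i'=\sum_{r\in I_i}\lambda_rf_r,\qquad \delta^*(y_i',C_i)\le\sum_{r\in I_i}\lambda_rc_r=\langle y_i',x'\rangle.$$

*Moreover, $\lambda_r>0$ only if $H_r$ contains $x'$ or an earlier iterate of the window of cycle $k$.*

*Proof.* By (3.3), $y_i'$ is a nonnegative combination of the normals of those halfspaces of $P_i$ that are tight at $x'$. A halfspace generated at an iterate $p$ has its normal in $N_{C_i}(p)$. Its inequality is therefore a nonnegative combination of the defining inequalities of $C_i$ that are tight at $p$. Substituting these combinations gives the result. ∎

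Put $\Gamma=\max\{\kappa^2/2,\ v_0/\bar\epsilon^2\}$.

**Lemma 4.2.** (Little movement implies a small error) *If the iterates of the window of cycle $k$ have diameter at most $\epsilon$, or if $\epsilon>\bar\epsilon$, then $v_k\le\Gamma\epsilon^2$.*

*Proof.* If $\epsilon>\bar\epsilon$, use $v_k\le v_0$. Otherwise, let $S$ be the set of $r$ such that $H_r$ contains an iterate of the window. Then $x^k$ is within $\epsilon$ of each such $H_r$.

Every $C_i$ is visited in cycle $k$. So $x^k$ is within $\epsilon$ of every $C_i$, and Lemma 4.1 applies to the last update of every $y_i$. In particular, $d-x^k\in\operatorname{cone}\{f_r:r\in S\}$. Lemma 2.1(2) gives $\|x^k\|\le\kappa\epsilon$ and $c_r=0$ for $r\in S$. By Lemma 4.1 again, all the support function terms in $v_k$ vanish. ∎

**Theorem 4.3.** (Upper bound) *Every run of type $(w_k,L_k)$ satisfies*

$$\tfrac12\|x^k\|^2\le v_k\le v_0\exp\Big(-\frac{\Sigma_k}{2+8\Gamma}\Big).$$

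*Proof.* The window of cycle $k$ has at most $2w_kL_k$ updates. By Lemma 3.3 and the Cauchy–Schwarz inequality, the squared diameter of its iterates is at most $4w_kL_k(v_{k-L_k}-v_k)$. Lemma 4.2 gives $v_k\le4\Gamma w_kL_k(v_{k-L_k}-v_k)$, and so

$$v_k\le v_{k-L_k}\exp\Big(-\frac1{(1+4\Gamma)w_kL_k}\Big). \tag{4.1}$$

Let $k_1=1$. Let $k_{j+1}$ be the least $k$ with $k-L_k\ge k_j$, or $\infty$ if there is none. Since $v$ is nonincreasing, (4.1) gives

$$v_k\le v_0\exp\Big(-\frac1{1+4\Gamma}\sum_{j:\,k_j\le k}\frac1{w_{k_j}L_{k_j}}\Big).$$

For $k_j\le l<k_{j+1}$ we have $L_l\ge\max\{L_{k_j},\,l-k_j+1\}$. Therefore

$$\sum_{k_j\le l<k_{j+1}}\frac1{w_lL_l^2}\le\frac1{w_{k_j}}\sum_{t\ge1}\frac1{\max\{L_{k_j},t\}^2}\le\frac2{w_{k_j}L_{k_j}}.$$

Combining the last two displays proves the theorem. ∎

If no halfspace is carried over from one cycle to the next, the dependence on $w_k$ disappears.

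**Theorem 4.4.** (Halfspaces from the current cycle) *There is $\rho<1$, depending only on the problem and on $v_0$, such that every run with $L_k\equiv1$ satisfies $v_k\le\rho v_{k-1}$ for all $k\ge1$, whatever its cycle lengths.*

*Proof.* Let $x_0=x^{k-1}$, and let $x_1,x_2,\dots$ be the iterates of cycle $k$. Put

$$\Delta=\sqrt{2(v_{k-1}-v_k)},\qquad D_t=\max_{s\le t}\|x_s-x_0\|.$$

Let $S_t$ be the set of $r$ such that $H_r$ contains one of $x_1,\dots,x_t$. Call update $t$ *new* if $S_t\ne S_{t-1}$, or if its set $Q$ contains an index not yet updated in this cycle. The first update is new, and there are at most $J=|I|+m$ new updates. By Lemma 3.3, each of them increases $D_t$ by at most $\Delta$.

Suppose that the updates $t+1,\dots,t'$ are not new and that $2D_t\le\bar\epsilon$. Lemma 2.1(1) gives $z\in\bigcap_{r\in S_t}H_r$ with $\|x_t-z\|\le2\kappa D_t$. Let update $s$, where $t<s\le t'$, replace $y_i$ by $y_i'$ for $i\in Q$. Lemma 4.1 represents both vectors with coefficients supported in $S_t$. Together with (3.1) and (3.3), this gives

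$$\langle y_i',x_s\rangle=\langle y_i',z\rangle,\qquad \langle y_i,x_s\rangle\le\delta^*(y_i,C_i)\le\langle y_i,z\rangle.$$

It follows that

$$\langle x_{s-1}-x_s,x_s-z\rangle=\sum_{i\in Q}\langle y_i'-y_i,x_s-z\rangle\ge0,$$

so $\|x_s-z\|\le\|x_{s-1}-z\|$. Hence $D_{t'}\le(1+4\kappa)D_t$.

Put $\Lambda=J(1+4\kappa)^J$. If $2\Lambda\Delta\le\bar\epsilon$, induction over the new updates gives $D_t\le\Lambda\Delta$ throughout the cycle. So Lemma 4.2 applies with $\epsilon=2\Lambda\Delta$ whether or not $2\Lambda\Delta\le\bar\epsilon$. It gives $v_k\le8\Gamma\Lambda^2(v_{k-1}-v_k)$, and we may take $\rho=8\Gamma\Lambda^2/(1+8\Gamma\Lambda^2)$. ∎

## 5. Lower bound 1: The example

### 5.1. The sets

Write points of $\mathbb R^5$ as $x=(u,\xi)=(u_1,u_2,\xi_0,\xi_1,\xi_2)$, with corresponding unit vectors $e_1,e_2,\eta_0,\eta_1,\eta_2$. For $i=1,2$, let

$$A_i=B_i=\{u_i\ge0,\ \xi_i\le0\},\qquad G_i=\{\xi_i\ge0,\ \xi_0\le0\}.$$

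For $l=1,\dots,4$, let $R_l=\{x:\langle n_l,x\rangle\le0\}$, where

$$n_1=-\eta_1,\qquad n_2=-\eta_2,\qquad n_3=\eta_0+\eta_1+\eta_2,\qquad n_4=-\eta_0.$$

The intersection of these ten cones is $C=\{u\ge0,\ \xi=0\}$. We take $d=-2e_1-2e_2$, so $P_C(d)=0$. Since the sets are cones, $v(y)=\frac12\|x\|^2$ along every run, and $\|x\|$ never increases.

We index the dual variables by the names of the sets, and write

$$\mathcal A=\{A_1,A_2,B_1,B_2\},\qquad\mathcal G=\{G_1,G_2\},\qquad\mathcal R=\{R_1,R_2,R_3,R_4\}.$$

A *sweep* consists of the following ten steps. The last row gives $Q$, unless we say otherwise.

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Set | $A_1$ | $A_2$ | $R_1$ | $R_2$ | $B_1$ | $B_2$ | $R_3$ | $G_1$ | $G_2$ | $R_4$ |
| $Q$ | $\emptyset$ | $\mathcal G\cup\mathcal R$ | $\mathcal A\cup\mathcal G$ | $\mathcal G\cup\mathcal R$ | $\emptyset$ | $\emptyset$ | $\mathcal A$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |

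The idea is as follows. The constraint $u_i\ge0$ keeps a large multiplier even while it is slack. The SHQP steps pass this multiplier between $A_i$ and $B_i$, so that in most sweeps neither set holds it when it is visited. They do so through an old halfspace $M_i\xi_i\le u_i$, at a relative loss of $O(M_i^{-2})$ in $\|x\|$ per sweep.

To make these losses summable, we increase $M_i$ by bringing the iterate to the face $u_i=0$. The sets $G_i$ allow us to turn $u$ from one face to the other in $N$ sweeps, at a relative loss of $O(1/N)$.

### 5.2. The effect of one update

Every generated halfspace will have $0$ on its boundary. Up to scaling, its normal will be

$$-e_i+M\eta_i\ \text{ for }A_i\text{ and }B_i,\qquad -\eta_i+p\,\eta_0\ \text{ for }G_i,\qquad n_l\ \text{ for }R_l. \tag{5.1}$$

For each set, the *slope* $M\ge1$ or $p\ge1$ will be nondecreasing in time. After the first visit to a set, its dual variable will be a nonnegative multiple of its latest normal, scaled as in (5.1). We call this multiple the *weight* of the set.

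Denote the weights of $A_i$, $B_i$ and $G_i$ by $\alpha_i$, $\beta_i$ and $\gamma_i$. The $u_i$ coordinate of the identity $x=d-\sum y$ reads

$$\alpha_i+\beta_i=2+u_i. \tag{5.2}$$

In every SHQP step, the outer polyhedron of a set is **its latest halfspace, intersected with any collection of its earlier ones**. Then (3.1) holds, with both sides equal to zero. The run will not depend on which earlier halfspaces are included.

**Lemma 5.1.** (Rules for the updates) *In the situation just described, the following hold.*

1. *Suppose that $A_i$ or $B_i$ has slope $M$ and weight $\lambda$, and is visited at a point with $u_i\ge0$ and $\xi_i=0$. If $\lambda=0$, nothing changes and no halfspace is generated. If $\lambda>u_i$, the projection sets $u_i$ to $0$, keeps the other coordinates, and generates a halfspace of slope $M\lambda/(\lambda-u_i)$. The same holds for $G_i$, with $(\xi_i,\xi_0,p)$ in place of $(u_i,\xi_i,M)$.*
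2. *Suppose that $x'=(u',\xi')$ has $\xi'\ge0$ and is orthogonal to the latest normal of every set in $Q$. Then any nonnegative weights for these sets that produce the primal point $x'$ minimize (3.2).*
3. *Suppose that $Q=\mathcal G\cup\mathcal R$. Then the SHQP step sets $\xi$ to $0$ and keeps $u$. We may give $\gamma_1,\gamma_2$ any nonnegative values and make all weights in $\mathcal R$ exceed $1$. If $u_i=0$ and we add $A_i,B_i$ to $Q$, we may also choose any $\alpha_i,\beta_i\ge0$ with sum $2$, even if the slopes of $A_i$ and $B_i$ differ.*

*Proof.* (1) The $(u_i,\xi_i)$ coordinates of the point being projected are $(u_i-\lambda,\lambda M)$. This point lies in the set if $\lambda=0$. If $\lambda>u_i$, these coordinates project to $(0,0)$ and form the new dual variable.

(2) Since $\xi'\ge0$, the point $x'$ also lies in every halfspace of smaller slope. So (3.3) holds.

(3) The $n_l$ span the subspace $\{u=0\}$ and sum to zero. Thus every vector of this subspace is a combination of the $n_l$ with coefficients greater than $1$. The stated changes in the other weights affect only $\xi$, so the weights in $\mathcal R$ can be chosen to produce $x'=(u,0)$. Now apply (2). ∎

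### 5.3. The effect of one sweep

Call the state after a sweep *ready* if it has the form described in Subsection 5.2, the sets $A_i$ and $B_i$ have a common latest slope $M_i$ for $i=1,2$, and

$$x=(u,0),\qquad u\ge0,\qquad0<\|u\|\le1.$$

Let $p_i$ be the latest slope of $G_i$. Let $\omega\in\mathbb R^2$ be the unit vector along $(M_1p_1,M_2p_2)$.

**Lemma 5.2.** (The first sweep) *There are a starting point $y^0$ and a first sweep in which every set generates a halfspace and which ends in a ready state with $u=(\frac12,\frac12)$ and $\alpha_1=\alpha_2=0$.*

*Proof.* Start from

$$y_{A_i}=y_{B_i}=-e_i+\eta_i,\qquad y_{G_1}=-\eta_1+3\eta_0,\qquad y_{G_2}=-\eta_2+\eta_0,$$

$$(y_{R_1},y_{R_2},y_{R_3},y_{R_4})=(3n_1,3n_2,2n_3,3n_4).$$

Then $x^0=(0,0,-3,0,0)$. In this sweep, take $Q=\emptyset$ except in step 7.

Steps 1 to 6 change no variable and generate their halfspaces, with $M_1=M_2=1$. The projection onto $R_3$ gives $x=(0,0,-2,1,1)$ and $y_{R_3}=n_3$. For $Q=\mathcal A$, the weights $\alpha_i=0$ and $\beta_i=\frac52$ give $x=(\frac12,\frac12,-2,\frac12,\frac12)$ and satisfy (3.3). Steps 8 and 9 set $\xi=0$ and give $y_{G_i}=-\frac12\eta_i+\eta_0$, so $p_1=p_2=2$. Step 10 changes no variable and generates $R_4$. ∎

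**Proposition 5.3.** (Two kinds of sweeps) *Suppose that the state is ready, and put $\sigma=\exp(-3/\min\{M_1,M_2\}^2)$. Each of the following sweeps can be carried out and ends in a ready state, whose primal point we call $(u^+,0)$.*

1. *(Ordinary sweep) Suppose that $\alpha_1=\alpha_2=0$. The sweep keeps $M_1$ and $M_2$, raises $p_1$ and $p_2$ to any prescribed larger values, and gives*
$$u^+\ge\sigma\langle u,\omega\rangle\,\omega.$$
2. *(Renewal of index $i$) Let $j=3-i$ and $M^+\ge2M_i$. Suppose that $u_1,u_2>0$, $\alpha_j=0$ and $\alpha_i=u_iM^+/(M^+-M_i)$. In this sweep, both $A_i$ and $B_i$ generate a halfspace of slope $M^+$. The sweep keeps $M_j$ and $p_i$, raises $p_j$ to any prescribed larger value, and gives*
$$u_i^+=0,\qquad u_j^+\ge\sigma\,\omega_j^2\,u_j.$$
*Here $\omega$ is computed with $M^+$ in place of $M_i$.*

*In both cases, every set in $\mathcal G\cup\mathcal R$ generates a halfspace. The final weights $\alpha_1,\alpha_2$ can be given any values in $[0,2]$ without affecting $u^+$ or the slopes.*

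The weight $\alpha_i$ required in (2) is at most $2u_i\le2$. So the preceding sweep can always supply the weights that the next one needs.

*Proof.* (1) We go through the steps in order.

*Steps 1 and 2.* The projections change nothing, by Lemma 5.1(1). In the SHQP step, use Lemma 5.1(3) to make $\gamma_1$ and $\gamma_2$ as large as step 3 requires.

*Step 3.* The projection onto $R_1$ changes no variable. The four distinct latest normals in $\mathcal A\cup\mathcal G$ are linearly independent and orthogonal to

$$q=(M_1p_1,\ M_2p_2,\ 1,\ p_1,\ p_2).$$

Let $x'=(u',\xi')$ be the orthogonal projection of $x$ onto $\mathbb Rq$. All its coordinates are positive. The vector $x-x'$ is a combination of the four normals, with coefficients that do not depend on the weights. Add these coefficients to $\alpha_i+\beta_i$ and to $\gamma_i$.

The $\gamma_i$ stay positive if they were large enough, and $\alpha_i+\beta_i$ becomes $2+u_i'>0$ by (5.2). Give all of this sum to $A_i$, so that $\beta_i=0$. By Lemma 5.1(2), these weights form a minimizer.

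With $M=\min\{M_1,M_2\}$, we have $1+p_1^2+p_2^2\le2M^{-2}(M_1^2p_1^2+M_2^2p_2^2)$. Hence

$$u'=t\langle u,\omega\rangle\,\omega,\qquad t=\frac{M_1^2p_1^2+M_2^2p_2^2}{\|q\|^2}\ge\frac1{1+2M^{-2}}. \tag{5.3}$$

*Step 4.* The weight of $R_2$ exceeds $1\ge\xi_2'$, so the projection sets $\xi_2=0$ and leaves this weight positive. By Lemma 5.1(3), the SHQP step gives $x=(u',0)$ and lets us choose $\gamma_1,\gamma_2$. We specify them under steps 8 to 10.

*Steps 5 and 6.* These change nothing, since $\beta_1=\beta_2=0$.

*Step 7.* The projection onto $R_3$ changes no variable. By Lemma 5.1(2), the SHQP step projects each pair $(u_i',0)$ onto the line $u_i=M_i\xi_i$, which gives

$$u_i^+=\frac{u_i'}{1+M_i^{-2}},\qquad\xi_i=\frac{u_i^+}{M_i}. \tag{5.4}$$

Indeed, the required total weight $2+u_i^+$ is at least $2$. It can be divided between $A_i$ and $B_i$ in any way, and this division plays no part in the rest of the sweep.

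*Steps 8 to 10.* Let $p_i^+>p_i$ be the prescribed slope. The number $\xi_i>0$ in (5.4) does not depend on the choice made in step 4. So in step 4 we may choose

$$\gamma_i=\frac{\xi_i\,p_i^+}{p_i^+-p_i}.$$

By Lemma 5.1(1), the projection onto $G_i$ sets $\xi_i=0$ and generates the slope $p_i^+$. The projection onto $R_4$ changes no variable.

The bound on $u^+$ follows from (5.3) and (5.4).

(2) We make the following changes to the ordinary sweep.

- The projection onto $A_i$ now sets $u_i=0$ and generates the slope $M^+$, by Lemma 5.1(1). Define $q$ with $M^+$ in place of $M_i$, and let $x'=(u',\xi')$ be the projection of the current point $u_je_j$ onto $\mathbb Rq$. Then $0<u_i'\le1$.
- In step 2, add $A_i$ and $B_i$ to $Q$. Use Lemma 5.1(3) to set
$$\beta_i=\frac{u_i'M^+}{M^+-M_i}\le2,\qquad\alpha_i=2-\beta_i.$$
- In step 3, leave $B_i$ out of $Q$. The step still gives $x'$, because the weight it requires of $A_i$ is $2+u_i'-\beta_i>0$.
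- The projection onto $B_i$ sets $u_i=0$ again and generates the slope $M^+$. So $A_i$ and $B_i$ have the same slope in step 7, which leaves $u_i=\xi_i=0$.
- In step 4, choose $\gamma_i=1$. The projection onto $G_i$ then generates the slope $p_i$ again.

The index $j$ is treated as in (1). By (5.3), $u_j'=t\omega_j^2u_j$, and (5.4) gives the stated bound. ∎

## 6. Lower bound 2: Scheduling the sweeps

Let $N\ge3$, $\theta=\pi/(2N)$ and $j=3-i$. A *trip of length $N$* from the $u_i$ axis to the $u_j$ axis consists of $N-1$ ordinary sweeps followed by a renewal of index $i$. Let $\varphi_t$ be the angle between $e_i$ and the vector $\omega$ used in the $t$-th sweep. We require

$$0<\varphi_1\le\theta,\qquad\varphi_t=t\theta\quad(2\le t\le N-1),\qquad\varphi_N=(N-1)\theta. \tag{6.1}$$

Trips of any lengths $N\ge3$ can be performed one after another, in alternating directions, with the slopes $M^+$ fixed in advance. Indeed, an ordinary sweep can give the ratio $p_1/p_2$ any positive value, so it can prepare any of the angles $\varphi_2,\dots,\varphi_N$. The final renewal can make $p_j$ as large as we like, which prepares the first angle of the next trip.

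**Lemma 6.1.** (Loss in one trip) *If $M_1,M_2\ge N$ at the start of a trip of length $N$, then the trip multiplies $\|x\|$ by at least $e^{-20/N}$.*

*Proof.* All the vectors involved are nonnegative, so the inequalities of Proposition 5.3 can be composed. The trip multiplies $\|x\|$ by at least

$$e^{-3/N}\,\cos\varphi_1\,\prod_{t=2}^{N-1}\cos(\varphi_t-\varphi_{t-1})\ \cos^3\theta.$$

There are $N+2$ cosines, each of an angle at most $\pi/N\le\pi/3$. On $[0,\pi/3]$ we have $\tan s\le2s$, and hence $\cos s\ge e^{-s^2}$. Finally, $3/N+(N+2)\pi^2/N^2\le20/N$ for $N\ge3$. ∎

**Theorem 6.2.** (Lower bound) *Consider the problem of Section 5 with the starting point of Lemma 5.2. Let $(w_k)$ and $(L_k)$ be nondecreasing integer sequences with $w_1\ge10$, $L_1\ge2$ and $w_1L_1\ge600$. Then there are a run of type $(w_k,L_k)$ and a constant $c_0>0$ such that*

$$\|x^k-P_C(d)\|\ge c_0\exp(-10^5\,\Sigma_k)\qquad\text{for all }k\ge1.$$

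*In this run, each $P_i$ may be the latest halfspace generated by $C_i$, or the intersection of all the halfspaces generated by $C_i$ so far in the window.*

*Proof.* We divide the cycles into consecutive blocks. Let $k_1=1$. Block $h$ begins with cycle $k_h$ and has $b_h=\lfloor L_{k_h}/2\rfloor$ cycles, so $k_{h+1}=k_h+b_h$. Each of its cycles consists of $\lfloor w_{k_h}/10\rfloor$ sweeps. Put $T_h=w_{k_h}L_{k_h}$. Since $b_h\ge L_{k_h}/3$, the number $\nu_h$ of sweeps in block $h$ satisfies $\nu_h\ge T_h/60\ge10$.

Block 1 begins with the sweep of Lemma 5.2. Apart from this sweep, we fill each block with two trips whose lengths differ by at most one. Both lengths are at least $\nu_h/3\ge T_h/180$. In both renewals of block $h$, take $M^+\ge\nu_{h+1}$.

The very first trip starts from $u=(\frac12,\frac12)$, and for it we drop the requirement on $\varphi_1$. By Proposition 5.3, it still ends at a nonzero point of an axis.

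*The run has type $(w_k,L_k)$.* The bound on the cycle lengths is clear. Every set generates a halfspace in every block. So during a cycle $k$ of block $h\ge2$, the latest halfspace of each set comes from a cycle numbered at least

$$k_{h-1}=k_{h+1}-b_h-b_{h-1}\ge k+1-2b_h>k-L_k.$$

During block 1, the window contains all earlier cycles.

*The estimate.* Block 1 ends at a nonzero point. In block $h\ge2$ we have $M_1,M_2\ge\nu_h$, so by Lemma 6.1 the block multiplies $\|x\|$ by at least $e^{-7200/T_h}$. Let cycle $k$ lie in block $\bar h$. Since $\|x\|$ is nonincreasing,

$$\|x^k\|\ge c_1\exp\Big(-7200\sum_{h\le\bar h}\frac1{T_h}\Big) \tag{6.2}$$

for some $c_1>0$ that does not depend on $k$.

Consider the index $\bar h$ together with the indices $h<\bar h$ for which $T_{h+1}>2T_h$. Along these indices $T_h$ at least doubles, so they contribute at most $2/T_1$ to the sum.

For any other $h<\bar h$ and any cycle $l$ of block $h$, we have $w_lL_l\le2T_h$, and hence also $L_l\le2L_{k_h}$. Therefore

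$$\sum_{k_h\le l<k_{h+1}}\frac1{w_lL_l^2}\ge\frac{b_h}{4T_hL_{k_h}}\ge\frac1{12T_h}.$$

So the sum in (6.2) is at most $2/T_1+12\Sigma_k$, and the theorem follows. ∎

**Corollary 6.3.** (Failure of convergence in cyclic order) *For the problem of Section 5, there is a run with the classical cyclic order in which the cluster points of $(x^k)$ form the quarter circle $\{x\in C:\|x\|=R\}$ for some $R>0$. In this run, each $P_i$ may be the intersection of all the halfspaces generated by $C_i$ so far, or only the latest one.*

*Proof.* Apply Theorem 6.2 with $w_k=10$ and $L_k=k+60$. Every cycle is one sweep, every window contains all earlier cycles, and $\Sigma_k$ is bounded. Hence $\|x^k\|$ decreases to some $R>0$. The points $x^k$ lie in the quadrant $C$ for $k\ge1$, and they visit both of its axes infinitely often. By Lemma 3.3, $\|x^k-x^{k-1}\|\to0$. The claim follows. ∎

**Corollary 6.4.** (Exact criterion) *Let $(w_k)$ and $(L_k)$ be as in Theorem 6.2. Then $x^k\to P_C(d)$ for every polyhedral problem and every run of type $(w_k,L_k)$ if and only if*

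$$\sum_{k=1}^\infty\frac1{w_kL_k^2}=\infty.$$

*Proof.* Combine Theorems 4.3 and 6.2. ∎

**Remark 6.5.** (Special cases) Within the range of Theorem 6.2, we obtain the following.

- If the cycle lengths are bounded and $L_k$ grows like $k^a$, convergence is guaranteed exactly when $a\le\frac12$.
- If $L_k\equiv2$, it is guaranteed exactly when $\sum_k1/w_k=\infty$. So Theorem 4.4 fails once halfspaces from a single previous cycle are admitted.
- If $w_k\equiv w$ and $L_k\equiv L$, the worst asymptotic contraction factor per cycle on our example is $1-\Theta(1/(wL^2))$.

**Remark 6.6.** (A safeguard) Suppose that each set stores only its latest halfspace, and that the cycle lengths are bounded. If the stored halfspace is kept when a projection returns $y_i=0$, the run of Corollary 6.3 is possible. If it is discarded, every run has $L_k\equiv2$ and converges linearly by Theorem 4.3.

## 7. Two variants of the example

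Let $C_1,\dots,C_{10}$ be the sets of Section 5, listed in the order of a sweep. We refer to the run of Corollary 6.3 as the original run.

**Proposition 7.1.** (Zero starting point) *There are 21 polyhedra in $\mathbb R^6$, a point to be projected, and a run with the cyclic order and $y^0=0$ in which $(x^k)$ does not converge. In this run, each $P_i$ is the intersection of all the halfspaces generated by its set so far.*

*Proof.* Let $y_i^0$ be the starting variables of Lemma 5.2, and let $z_i$ be the point projected in step $i$ of the first sweep. Put $h_1=z_1-d$ and $h_i=y_i^0$ for $i\ge2$. Then $\sum_ih_i=0$.

For large $\Omega$, let $E_i\subset\mathbb R^5\times\mathbb R$ be the halfspace with outer normal $-(h_i,1)$ whose boundary contains $(z_i,i-\Omega)$. Fix $\Omega>10$ so large that every $E_i$ contains all points $(x,t)$ with $\|x\|\le1$ and $t\ge-10$. We project $(d,-\Omega)$, using the sets

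$$E_1,\ C_1\times\mathbb R,\ \dots,\ E_{10},\ C_{10}\times\mathbb R,\ \mathbb R^5\times[0,\infty)$$

in this order. The solution is $0$.

Start from zero dual variables. By induction on $i$, the first projection onto $E_i$ gives the iterate $(z_i,i-\Omega)$ and the dual variable $-(h_i,1)$. The next step then reproduces step $i$ of Lemma 5.2. This includes the SHQP step there, which involves only sets that have already been visited. The last projection of the cycle gives $(x^1,0)$, where $x^1$ is the iterate of the original run.

Follow this projection by an SHQP step with $Q=\{E_1,\dots,E_{10}\}$. Setting these ten dual variables to zero gives the point $(x^1,-10)$. It lies in every $E_i$, so (3.3) holds. From then on, the projections onto the $E_i$ change nothing, and the first five coordinates follow the original run. ∎

Algorithm 3.1 allows any outer polyhedra that satisfy (3.1). In that generality, no rule for selecting minimizers can restore convergence.

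**Proposition 7.2.** (Unique minimizers) *There are 12 polyhedral cones in $\mathbb R^{18}$, a point to be projected, and a run of Algorithm 3.1 with the cyclic order in which every problem (3.2) has a unique minimizer and $(x^k)$ does not converge. For one of the sets, the outer polyhedra are not required to be built from generated halfspaces.*

*Proof.* Use coordinates $(x,\tau,\psi,\phi,\chi)\in\mathbb R^5\times\mathbb R^{10}\times\mathbb R^3$. The sets, in order, are

$$\hat C_i=\{x\in C_i,\ \tau_i=0\}\quad(1\le i\le10),\qquad F=\{\tau=0,\ \psi=\phi=0\},\qquad E=\{\phi=\chi\}.$$

We project $(d,0,1,0,1)$. The starting variable of $\hat C_i$ is $y_i^0$ with the added coordinate $\tau_i=1$. That of $F$ is $(0,-\mathbf 1,1,0,0)$, and that of $E$ is $0$. The starting primal point is then $(x^0,0,0,0,1)$.

We follow the original run, using only latest halfspaces for the $\hat C_i$, and keep $\tau=0$ and $\psi=0$ at all iterates. A projection onto $\hat C_i$ reproduces the original projection and keeps the $\tau_i$ coordinate of the dual variable. In the original run, a dual variable is nonzero after its projection exactly when it was nonzero before. So halfspaces are generated at the same times, and each normal of $\hat C_i$ has a positive $\tau_i$ coordinate.

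Consider an SHQP step of the original run with $Q\ne\emptyset$. Let $\hat y$ and $\hat x$ be the current variables. Define $\hat y_i'$ for $i\in Q$ by scaling the latest normal of $\hat C_i$ as in the original step. Define $\hat y_F'\in F^\perp$ so that the new primal point $\hat x'$ lies in $F$. Add $F$ to $Q$, with outer polyhedron

$$P_F=\{a:\langle\hat y_F,a\rangle\le0,\ \langle\hat y_F',a\rangle\le0\}.$$

Then (3.1) and (3.3) hold, so $\hat y'$ is a minimizer.

Moreover, $\hat x'\ne\hat x$. In steps 3, 4 and 7, the original iterate moves. Step 2 has $Q\ne\emptyset$ only from the second cycle on, and it changes $\phi$ from a positive value to $0$, because cycle $k$ ends with $\phi=\chi=2^{-k}$.

Now let $\tilde y$ be any minimizer. Its primal point is $\hat x'$, and $\tilde y_F=s\hat y_F+s'\hat y_F'$ for some $s,s'\ge0$. The $\psi$ coordinate gives $s+s'=1$. For each original index $i\in Q$, the vectors $\tilde y_i$, $\hat y_i$ and $\hat y_i'$ are multiples of one normal whose $\tau_i$ coordinate is nonzero. So the $\tau_i$ coordinate gives $\tilde y_i=s\hat y_i+s'\hat y_i'$. It follows that $\hat x'=s\hat x+s'\hat x'$. Hence $s=0$ and $\tilde y=\hat y'$. ∎
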